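\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amsfonts,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\BH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}

\begin{document}

\title{\bf Stochastic Impulse Controls with Changing Running Costs:\\
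A Counterexample and a Short Proof of\\ a Corrected Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Cao and Yong have stated a maximum principle for
stochastic impulse controls in which both the sizes and the moments of the
impulses are varied. We show that it is false as stated: in a scalar example
satisfying all their hypotheses, the unique optimal control violates each of
their three conditions. We then prove a corrected principle, for controls with
a bounded number of bounded impulses, a scalar Brownian motion, and
coefficients that are $C^2$ in the state and $C^1$ in the impulse moment, under
Lipschitz and polynomial growth conditions. The condition on the sizes holds
almost surely. The condition on the moments is in general one-sided and
averaged over a vanishing time interval. It becomes pointwise under a
regularity assumption on the first adjoint pair, and two-sided if the impulse
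is known in advance. The proof needs no variational equations. It consists of
one moment estimate and one application of It\^o's formula.

\medskip
\noindent{\bf Keywords.} Impulse control, maximum principle, impulse moments,
spike variation, second order adjoint equation, counterexample.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 93E20, 49K45, 49N25.

\section{Introduction.}

Throughout, $W(\cdot)$ is a standard Brownian motion on a complete probability
space $(\Omega,\cF,\mathbb P)$, and $\{\cF_s\}$ is its augmented filtration. As
in \cite{CY}, we take $W(\cdot)$ to be one-dimensional.

Think of a firm that takes out several loans. Each loan moves the firm's cash
position at once. It also starts a stream of payments whose terms depend on the
date of signing. Postponing a loan therefore has two effects: for a short time
the firm runs without it, and afterwards the firm pays on slightly different
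terms. An optimality condition for the date has to weigh one effect against
the other.

The following model is due to Cao and Yong \cite{CY}. Fix
$0\les\tau_0\les t<T$, a point $x_0\in\R^n$, and a closed convex cone
$\sK\subseteq\R^n$. An {\it impulse control} is a finite list
$(\tau_j,\xi_j)_{1\les j\les N}$, written as
$$\xi(s)=\sum_{j=1}^N\xi_j\one_{\{\tau_j\les s\}},\qquad s\in[t,T].$$
Here $N$ is a non-random integer depending on the control. Each $\tau_j$ is a
stopping time with values in $[t,T]\cup\{\infty\}$, where $\infty$ means that the
impulse is not made. Each $\xi_j$ is a bounded, $\cF_{\tau_j}$-measurable,
$\sK$-valued random variable. Bounds on the number and the sizes of the
impulses are also used in \cite[(2.13)]{CY}. The state equation and the cost are
\begin{equation}\label{state}
X(s)=x_0+\sum_{j=0}^N\int_t^s\one_{\{\tau_j\les r\}}
\Big[b(\tau_j,r,X(r))\,dr+\sigma(\tau_j,r,X(r))\,dW(r)\Big]+\xi(s),
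\end{equation}
\begin{equation}\label{cost}
J(\xi(\cdot))=\E\Big[h(X(T))+\sum_{j=1}^N\ell(\tau_j,\xi_j)\one_{\{\tau_j\les T\}}
+\sum_{j=0}^N\int_t^T\one_{\{\tau_j\les s\}}g(\tau_j,s,X(s))\,ds\Big].
\end{equation}
Neither depends on the labelling of the impulses, so we do not order the moments.

\medskip
{\bf Problem (IC).} Minimize $J(\xi(\cdot))$ over all impulse controls.
\medskip

For impulse control in general we refer to Bensoussan--Lions \cite{BL}. A
deterministic maximum principle can be found in Rempa{\l}a--Zabczyk \cite{RZ}.
Conditions on the jump of the Hamiltonian at a switching time are familiar for
hybrid systems; see Pakniyat--Caines \cite{PC}, and \cite{Pak} for stochastic
hybrid systems. As explained in \cite{CY}, the stochastic maximum principle of
Hu--Yong \cite{HY} varies only the sizes of the impulses. Cao and Yong proposed
to vary the moments too, by means of the spike variations and the second order
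adjoint equation of Peng \cite{Peng}. The outcome is their main theorem,
\cite[Theorem 4.7]{CY}.

Our purpose was to give a simpler proof of that theorem. This cannot be done,
because the theorem is false. We prove the following instead.

\medskip
$\bullet$ Under the hypotheses of \cite{CY}, all three conditions asserted at an
interior impulse moment can fail together (Proposition \ref{counter}).

\medskip
$\bullet$ Under the smoothness and growth assumption (A) below, an optimal
control satisfies a corrected condition on the sizes, and one averaged
inequality for the delay of each impulse. An impulse that is known in advance
satisfies a second inequality, for its advance (Theorem \ref{MP}). Under a
further regularity assumption these inequalities hold pointwise (Corollary
\ref{pointwise}). The delay inequality can be strict at an interior moment
(Example \ref{strict}).

\medskip
The argument of \cite{CY} runs through two variational equations, five moment
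estimates and two duality relations. We first subtract the impulses from the
states, so that the perturbed and the optimal state differ by a
{\it continuous} process $D$. Then we apply It\^o's formula once, to
$\ip YD+\frac12\ip{PD}D$, where $Y$ and $P$ are the adjoint processes. Sizes,
delays and advances are all handled by this one computation.

The ingredients have a history. The adjoint equations and the quadratic
correction to the Hamiltonian are Peng's, and their use for impulse moments is
the idea of \cite{CY}. Subtracting the impulses is a standard device. For
ordinary controls, Mou--Yong \cite{MY} express the increment of the cost through
the adjoint processes and deduce a variational formula; Proposition
\ref{formula} is a formula of that kind. Ma--Meng--Tang \cite{MMT} avoid
expanding the perturbed state by applying the It\^o--Wentzell formula to the
random field of conditional costs, for coefficients of high smoothness. Our
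quadratic expression plays the part of the second order Taylor polynomial of
such a field, and needs only two derivatives.

Section 2 contains the assumption and the notation, and Section 3 the
counterexample. The corrected principle is proved in Section 4. Section 5
discusses its scope. No result of \cite{CY} is used in the proofs.

\section{State Processes and Adjoint Equations.}

The maps $b,\sigma$ (with values in $\R^n$) and $g$ (with values in $\R$) are
defined for $0\les\tau\les s\les T$ and $x\in\R^n$. A subscript $\tau$ denotes
the derivative in the first argument. Gradients are row vectors.

\medskip
{\bf(A)} For $f=b,\sigma,g$, the maps $f,f_x,f_{xx},f_\tau$ are jointly
continuous and of polynomial growth in $x$, uniformly in $(\tau,s)$. The same
holds for $h,h_x,h_{xx}$. The maps $b_x,\sigma_x$ are bounded, and $\ell$ is the
restriction of a $C^1$ function to $[0,T]\times\sK$.
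\medskip

The hypotheses (H1), (H2), (H4) of \cite{CY} do not list the polynomial growth
and joint continuity of the derivatives, nor the existence of $g_\tau$ and
$\ell_\xi$. These two derivatives occur in the conclusion of \cite{CY}, and some
growth condition is needed to solve the adjoint equations. On the other hand,
we need no sign, boundedness, monotonicity or subadditivity of the costs.

We recall two standard facts. The first follows from the
Burkholder--Davis--Gundy and Gronwall inequalities. The second is a case of
\cite[Theorem 4.2]{BDHPS}.

\begin{lemma}\label{standard}
{\rm(i)} Let $D$ be an It\^o process with $D(t)=0$, whose drift and diffusion
coefficients are bounded in norm by $C|D(s)|+a(s)$. For $p\ges2$ there is a
constant $C_p$, depending only on $p,C,T$ and the dimension, such that
$$\E\sup_{s\in[t,T]}|D(s)|^p\les C_p\,\E\Big(\int_t^Ta(s)^2ds\Big)^{p/2}.$$

{\rm(ii)} Consider $dy=-(Ay+A'z+\varphi)\,ds+z\,dW$ with given $\cF_T$-measurable
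$y(T)$, where $A,A',\varphi$ are progressively measurable and $A,A'$ are bounded.
If $y(T)$ and $\int_t^T|\varphi|ds$ have moments of all orders, there is a unique
adapted solution for which $\sup_s|y(s)|$ and $\int_t^T|z|^2ds$ have moments of
all orders.
\end{lemma}

Under (A), equation \eqref{state} has Lipschitz coefficients and hence a unique
solution. Apply (i) to $X-x_0-\xi(\cdot)$. It shows that every moment of
$\sup_s|X(s)|$ is bounded in terms of the data, $N$, and a bound for the sizes.

Now fix a control $\bar\xi(\cdot)=(\bar\tau_j,\bar\xi_j)_{j\les N}$ with state
$\bar X$, and put $\bar\tau_0=\tau_0$. For $(f,F)=(b,B),(\sigma,\Sigma),(g,G)$, let
$$F(s,x)=\sum_{j=0}^Nf(\bar\tau_j,s,x)\one_{\{\bar\tau_j\les s\}},\qquad
\BH(s,x)=\ip{Y(s)}{B(s,x)}+\ip{Z(s)}{\Sigma(s,x)}+G(s,x).$$
When their arguments are omitted, the $x$-derivatives of $F$ and $\BH$ are taken
at $(s,\bar X(s))$. The pairs $(Y,Z)$ and $(P,Q)$ solve the adjoint equations
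\begin{equation}\label{Y}
dY=-\BH_x^\top ds+Z\,dW,\qquad Y(T)=h_x(\bar X(T))^\top,
\end{equation}
\begin{equation}\label{P}
\left\{\begin{aligned}
&dP=-\big[PB_x+B_x^\top P+\Sigma_x^\top P\Sigma_x+Q\Sigma_x+\Sigma_x^\top Q
+\BH_{xx}\big]ds+Q\,dW,\\
&P(T)=h_{xx}(\bar X(T)).
\end{aligned}\right.
\end{equation}
Lemma \ref{standard}(ii) applies first to \eqref{Y} and then to \eqref{P}. By
uniqueness, $P$ and $Q$ are symmetric. With
$$L=1+|Y|+|Z|+|P|+|Q|,$$
the variables $\sup_s|Y|$, $\sup_s|P|$ and $\int_t^TL^2ds$ have moments of all orders.

From now on we fix an index $i\ges1$ and write $(\tau,\xi)$ for
$(\bar\tau_i,\bar\xi_i)$.

\section{A Counterexample.}

The hypotheses of \cite[Theorem 4.7]{CY} are as follows. The maps $b,\sigma,g$
are continuous, Lipschitz in $x$, and uniformly continuous in $\tau$. The costs
$g,h$ are non-negative and bounded. The cost $\ell$ is continuous, non-increasing
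and uniformly continuous in $\tau$, strictly subadditive in $\xi$, and at least
$\ell_0(1+|\xi|^\mu)$ for some $\ell_0>0$, $\mu\in(0,1]$. Finally, $b,\sigma,g,h$
are $C^2$ in $x$, and $b,\sigma,\ell$ are $C^1$ in $\tau$.

We only need the conclusion for $n=1$ and $\sigma=0$. It says that if
$\bar\xi(\cdot)$ is optimal and its moments lie in $(t,T)$, then almost surely
\begin{align}
&2P^*(\tau)B_x(\tau)\xi^2-\BH_x(\tau)\xi-\BH(\tau,\bar X(\tau))\ges0,\label{C1}\\
&\Big(h_x(\bar X(T))+\ell_\xi(\tau,\xi)+\int_\tau^TG_x\,ds\Big)(\eta-\xi)\ges0,
\qquad\eta\in\sK,\label{C2}\\
&\ell_\tau(\tau,\xi)+h_x(\bar X(T))\zeta(T)
+\int_\tau^T\big[\BH_x\zeta(s)+g_\tau(\tau,s,\bar X(s))\big]ds=0.\label{C3}
\end{align}
Here $\zeta(s)=\int_\tau^sb_\tau(\tau,r,\bar X(r))dr$, and $P^*$ solves \eqref{P}
with the terminal value $\frac12h_{xx}(\bar X(T))$. For $\tau=t$, the theorem
asserts \eqref{C3} with ``$\ges$'' in place of ``$=$''.

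\begin{proposition}\label{counter}
There are smooth data with $n=1$ and $\sigma=0$, satisfying the above hypotheses
and {\rm(A)}, for which Problem {\rm(IC)} has a unique optimal control. This
control makes one impulse, at a deterministic moment in $(t,T)$, and violates
each of \eqref{C1}, \eqref{C2} and \eqref{C3}.
\end{proposition}

\begin{proof}
Let $\tau_0=t=0$, $T=2$, $x_0=0$, $\sK=[0,\infty)$, and
$$b(\tau,s,x)=\frac x2,\qquad g(\tau,s,x)=\gamma(\tau),\qquad
\ell(\tau,\xi)=6-\tau+e\xi.$$
Here $\gamma\ges0$ is smooth, $\gamma(0)=10$, and $\gamma=0$ on $[\frac12,2]$. Take
a smooth $\phi:\R\to[0,1]$, supported in $(\frac12,2)$ and equal to $1$ near $1$,
and set
$$h(y)=\phi(y)\big[1-\ln y+(y-1)^2\big]+8\big(1-\phi(y)\big).$$
All the hypotheses are satisfied. Note that $h(y)=8$ for $y\les\frac12$, and that
$h(y)+\ln y\ges1$ for $y>\frac12$, with equality only at $y=1$.

The term $j=0$ in \eqref{cost} is the same constant for all controls, so we
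omit it and bound the rest of the cost path by path. With no impulse, the cost
is $h(0)=8$. With two or more it is at least $8$, since $\ell\ges4$. With exactly
one impulse $(\tau,\xi)$, the terminal state is $y=\xi e^{2-\tau}$, and the cost
is at least
$$h(y)+6-\tau+ye^{\tau-1}.$$
For $y\les\frac12$ this is at least $12$. For $y>\frac12$, the inequality
$e^u\ges1+u$ with $u=\ln y+\tau-1$ bounds it below by $h(y)+\ln y+6\ges7$. The
value $7$ is attained exactly when $y=1$ and $u=0$. Hence the unique optimal
control is $(\tau,\xi)=(1,e^{-1})$.

On $[1,2]$ we have $B_x=1$. Also $G_x=\BH_{xx}=\zeta=0$, $h'(1)=-1$ and
$h''(1)=3$. Therefore $Z=0$, and
$$Y(1)=-e,\qquad P^*(1)=\tfrac32e^2,\qquad\BH_x(1)=-e,\qquad
\BH(1,\bar X(1))=-1+10.$$
The left side of \eqref{C1} is $3+1-9=-5$. The left side of \eqref{C2} at
$\eta=0$ is $-(e-1)/e$. The left side of \eqref{C3} is $-1$.
\end{proof}

The bounds above are pathwise. So the example works whether the moments are
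taken to be deterministic or stopping times, and also if unbounded sizes or
unboundedly many impulses are allowed. Taking expectations in
\eqref{C1}--\eqref{C3} does not help, and neither does replacing $P^*$ by $P$.
If the same problem is started at $t=1$ (still with $\tau_0=0$, $x_0=0$), the
optimal control is unchanged, and the assertion for $\tau=t$ fails too.

\begin{remark}
Three steps in \cite{CY} need repair. First, the two states differ by about
$\xi$ while the impulse is being delayed, so the coefficients cannot be replaced
there by Taylor polynomials. Second, the terms leading to \eqref{C1} and to
\eqref{C3} are both proportional to the delay, so they cannot be separated.
Third, a change of size also acts through the later dynamics, so $G_x$ in
\eqref{C2} should be $\BH_x$. In the stochastic case one must also condition on
$\cF_\tau$.
\end{remark}

\section{Variational Formula and Maximum Principle}

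Let $\chi(s)=1$ for $s<\tau$ and $\chi(s)=-1$ for $s\ges\tau$. For $F=B,\Sigma,G$, put
\begin{equation}\label{delta}
\delta F(s)=F\big(s,\bar X(s)+\chi(s)\xi\big)
+\chi(s)f\big(\tau\wedge s,s,\bar X(s)+\chi(s)\xi\big)-F(s,\bar X(s)).
\end{equation}
This is the change of the coefficient at time $s$ if the $i$-th impulse is
switched on (before $\tau$) or off (after $\tau$). Define
\begin{align}
\cH(s)&=\ip Y{\delta B}+\ip Z{\delta\Sigma}+\delta G
+\tfrac12\ip{P\delta\Sigma}{\delta\Sigma},\label{cH}\\
\Lambda&=\ell_\tau(\tau,\xi)+\int_\tau^T\lambda(s)\,ds,\qquad
\lambda=\ip Y{b_\tau}+\ip Z{\sigma_\tau}+g_\tau,\label{Lambda}\\
\Gamma&=Y(\tau)+\ell_\xi(\tau,\xi)^\top,\label{Gamma}
\end{align}
where $b_\tau,\sigma_\tau,g_\tau$ are evaluated at $(\tau,s,\bar X(s))$. On
$\{\tau=\infty\}$ all these quantities are set to zero. The two effects
described in the Introduction are measured by $\cH$ and $\Lambda$.

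\subsection{Estimates for the perturbation}

For each small $\e>0$, let $\xi^\e(\cdot)$ be an impulse control obtained from
$\bar\xi(\cdot)$ by replacing $(\tau,\xi)$ with a pair $(\tau^\e,\xi+v)$, where
$v=v^\e$. We require
\begin{equation}\label{pert}
|\tau^\e-\tau|\les\e,\qquad|v|\les C\e,
\end{equation}
with a constant $C$ independent of $\e$. On $\{\tau=\infty\}$ nothing is changed,
and we read $\tau^\e-\tau=0$, $v=0$. Let $X^\e$ and $F^\e$ be the state and the
coefficients belonging to $\xi^\e(\cdot)$. Put
$$\theta=\tau\vee\tau^\e,\qquad I=[\tau\wedge\tau^\e,\theta),\qquad
\wt X=X^\e-\xi^\e(\cdot)+\bar\xi(\cdot),\qquad D=\wt X-\bar X,$$
$$\Delta F(s)=F(s,\wt X(s))-F(s,\bar X(s)),\qquad
r_F(s)=F^\e(s,X^\e(s))-F(s,\wt X(s)).$$
The impulses cancel in $D$, so by \eqref{state},
\begin{equation}\label{D}
dD=(\Delta B+r_B)\,ds+(\Delta\Sigma+r_\Sigma)\,dW,\qquad D(t)=0.
\end{equation}

For random variables, we write $U=O(\e^a)$ if $\e^{-a}U$ is bounded in every
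$L^p$, $p<\infty$, and $U=o(\e^a)$ if $\e^{-a}U\to0$ in every such $L^p$. For a
process, the notation refers to its supremum over the times considered. By
H\"older's inequality these symbols multiply in the usual way. By uniform
integrability, an $O(1)$ quantity that tends to $0$ in probability is $o(1)$.
Consequently, if a continuous function of polynomial growth is evaluated at two
$O(1)$ arguments at distance $o(1)$, then its two values differ by $o(1)$. This
controls all the Taylor remainders below. Finally, $I$ has length at most $\e$,
so dominated convergence gives
\begin{equation}\label{L}
\int_IL\,ds\les\sqrt\e\,\Big(\int_IL^2ds\Big)^{1/2}=o(\sqrt\e).
\end{equation}

\begin{lemma}\label{estimate}
Let {\rm(A)} and \eqref{pert} hold. Then $D=O(\sqrt\e)$, and for $F=B,\Sigma,G$,
\begin{equation}\label{r}
r_F(s)=\begin{cases}
0,&s<\tau\wedge\tau^\e,\\
\delta F(s)+O(\sqrt\e),&s\in I,\\
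F_xv+(\tau^\e-\tau)f_\tau(\tau,s,\bar X(s))+o(\e),&s\ges\theta.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
By Section 2, the processes $\bar X,X^\e,\wt X$ are $O(1)$. Before $I$ we have
$X^\e=\wt X$ and $F^\e=F$, so $r_F=0$. On the other two intervals,
\begin{align*}
s\in I:&\quad|X^\e-\wt X-\chi\xi|\les|v|,&
r_F&=F(s,X^\e)+\chi f(\tau\wedge\tau^\e,s,X^\e)-F(s,\wt X),\\
s\ges\theta:&\quad X^\e=\wt X+v,&
r_F&=F(s,\wt X+v)-F(s,\wt X)+f(\tau^\e,s,X^\e)-f(\tau,s,X^\e).
\end{align*}
Thus $r_F=O(1)$ on $I$ and $r_F=O(\e)$ after $I$, so that
$\int_t^T|r_F|^2ds=O(\e)$. Since $|\Delta B|+|\Delta\Sigma|$ is bounded by a
constant times $|D|$, Lemma \ref{standard}(i) and \eqref{D} give $D=O(\sqrt\e)$.

On $I$, the arguments in the formula for $r_F$ differ from those in
\eqref{delta} by at most $|D|+|v|$ in space and by at most $\e$ in the first
variable. This gives the second line of \eqref{r}. The third line follows from
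the mean value theorem and the continuity of $f_x$ and $f_\tau$.
\end{proof}

\subsection{Duality}

The next formula does not require $\bar\xi(\cdot)$ to be optimal.

\begin{proposition}\label{formula}
Let {\rm(A)} and \eqref{pert} hold. Then
\begin{equation}\label{var}
J(\xi^\e(\cdot))-J(\bar\xi(\cdot))
=\E\Big[\ip\Gamma v+(\tau^\e-\tau)\Lambda+\int_I\cH(s)\,ds\Big]+o(\e).
\end{equation}
\end{proposition}

\begin{proof}
Let $M=\ip YD+\frac12\ip{PD}D$. Then $M(t)=0$, and Taylor's formula gives
$M(T)=h(\wt X(T))-h(\bar X(T))+o(\e)$. By \eqref{Y}, \eqref{P}, \eqref{D} and
It\^o's formula, the drift of $M$ plus $\Delta G+r_G$ equals $\rho+R$, where
\begin{align*}
\rho={}&\ip Y{r_B}+\ip Z{r_\Sigma}+r_G+\tfrac12\ip{Pr_\Sigma}{r_\Sigma},\\
R={}&\Big[\BH(s,\wt X)-\BH(s,\bar X)-\BH_xD-\tfrac12\ip{\BH_{xx}D}D\Big]\\
&+\ip{PD}{\Delta B-B_xD+r_B}+\ip{QD}{\Delta\Sigma-\Sigma_xD+r_\Sigma}\\
&+\tfrac12\ip{P(\Delta\Sigma-\Sigma_xD)}{\Delta\Sigma+\Sigma_xD}
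+\ip{P\Delta\Sigma}{r_\Sigma}.
\end{align*}
The stochastic integral in $M$ has mean zero, since its integrand is $L\cdot O(1)$.

The square bracket is $L\cdot o(\e)$ by Taylor's formula. In the other terms,
$D$ and $\Delta\Sigma$ are $O(\sqrt\e)$, the differences $\Delta F-F_xD$ are
$O(\e)$, and $r_F=O(1)\one_I+O(\e)$. Hence
$$|R|\les L\big[o(\e)+O(\sqrt\e)\one_I\big],$$
and $\int_t^T|R|ds=o(\e)$ by \eqref{L}. As
$G^\e(s,X^\e)-G(s,\bar X)=\Delta G+r_G$, we obtain
\begin{equation}\label{mid}
J(\xi^\e(\cdot))-J(\bar\xi(\cdot))
=\E\Big[\ell(\tau^\e,\xi+v)-\ell(\tau,\xi)+h(X^\e(T))-h(\wt X(T))
+\int_t^T\rho\,ds\Big]+o(\e),
\end{equation}
where the difference of the $\ell$-terms is read as zero on $\{\tau=\infty\}$.

By \eqref{r}, $\rho$ vanishes before $I$, equals $\cH+L\cdot O(\sqrt\e)$ on $I$,
and equals $\BH_xv+(\tau^\e-\tau)\lambda+L\cdot o(\e)$ after $I$. Moreover
$X^\e(T)=\wt X(T)+v$. Using \eqref{L} again, the bracket in \eqref{mid} equals
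$$\int_I\cH\,ds+(\tau^\e-\tau)\Lambda
+\Big(\ell_\xi(\tau,\xi)+h_x(\bar X(T))+\int_\theta^T\BH_x\,ds\Big)v+o(\e).$$
On $\{\tau\les T\}$, equation \eqref{Y} gives
$$h_x(\bar X(T))^\top+\int_\theta^T\BH_x^\top ds=Y(\theta)+\int_\theta^TZ\,dW.$$
Since $v$ is $\cF_\theta$-measurable, the last integral contributes nothing to
the expectation. Finally, $Y(\theta)=Y(\tau)+o(1)$ by continuity, and \eqref{var}
follows.
\end{proof}

\subsection{Maximum principle}

A stopping time can always be delayed, but $\tau-\e$ need not be a stopping
time. Call the $i$-th impulse {\it announced} if, for some constant $\e_0>0$, we
have $t+\e_0\les\tau\les T$, the time $\tau-\e_0$ is a stopping time, and $\xi$
is $\cF_{\tau-\e_0}$-measurable. A deterministic impulse with $t<\tau\les T$ is
announced. We write $\E_\tau=\E[\,\cdot\,|\cF_\tau]$ and $u^-=\max\{-u,0\}$.

\begin{theorem}\label{MP}
Let {\rm(A)} hold, let $\bar\xi(\cdot)$ be optimal for Problem {\rm(IC)}, and let
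$(\tau,\xi)$ be any one of its impulses.

{\rm(i)} Almost surely on $\{\tau\les T\}$,
\begin{equation}\label{MP1}
\ip{Y(\tau)+\ell_\xi(\tau,\xi)^\top}{\eta-\xi}\ges0,\qquad\forall\eta\in\sK.
\end{equation}

{\rm(ii)} We have $\E[U_\e^-]\to0$ as $\e\downarrow0$, where
\begin{equation}\label{MP2}
U_\e=\one_{\{\tau+\e\les T\}}\,
\E_\tau\Big[\Lambda+\frac1\e\int_\tau^{\tau+\e}\cH(s)\,ds\Big].
\end{equation}
In particular, $\limsup_{k\to\infty}U_{1/k}\ges0$ almost surely.

{\rm(iii)} If the impulse is announced, then also $\E[V_\e^-]\to0$, where
\begin{equation}\label{MP3}
V_\e=\E_{\tau-\e}\Big[-\Lambda+\frac1\e\int_{\tau-\e}^\tau\cH(s)\,ds\Big],
\qquad0<\e\les\e_0.
\end{equation}
\end{theorem}

\begin{proof}
By optimality, the left side of \eqref{var} is non-negative.

(i) For $\eta\in\sK$, let $A=\{\ip\Gamma{\eta-\xi}<0\}\in\cF_\tau$. Take
$\tau^\e=\tau$ and $v=\e(\eta-\xi)\one_A$, which is admissible because $\sK$ is
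convex. Then \eqref{var} gives $\E[\one_A\ip\Gamma{\eta-\xi}]\ges0$, so $A$ is a
null set. Now let $\eta$ run through a countable dense subset of $\sK$.

(ii) Take $v=0$ and $\tau^\e=\tau+\e\one_{\{U_\e<0\}}$. This is a stopping time
because $U_\e$ is $\cF_\tau$-measurable. Then \eqref{var} gives
$0\les-\e\,\E[U_\e^-]+o(\e)$. The last assertion follows by passing to an almost
surely convergent subsequence of $U_{1/k}^-$.

(iii) Take $v=0$ and $\tau^\e=\tau-\e\one_{\{V_\e<0\}}$. This is a stopping time
because $\tau-\e$ is one and $V_\e$ is $\cF_{\tau-\e}$-measurable. Also, $\xi$ is
$\cF_{\tau^\e}$-measurable. Then \eqref{var} gives $0\les-\e\,\E[V_\e^-]+o(\e)$.
\end{proof}

The averages appear because $Z$ is defined only $ds\otimes d\mathbb P$-almost
everywhere, so that $Z(\tau)$ has no meaning in general. This is the only
obstacle to a pointwise statement.

\begin{corollary}\label{pointwise}
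In Theorem \ref{MP}, suppose that $\ip Z{\delta\Sigma}$ agrees
$ds\otimes d\mathbb P$-a.e.\ with a c\`adl\`ag process having an integrable
supremum, and use that process in \eqref{cH}. (This is automatic if
$\delta\Sigma=0$.) Then, almost surely,
\begin{align}
\E_\tau[\Lambda]&\ges-\cH(\tau)&&\text{on }\{\tau<T\},\label{lower}\\
\E_\tau[\Lambda]&\les\cH(\tau-)&&\text{if the impulse is announced.}\label{upper}
\end{align}
If the impulse is announced and $\delta\Sigma=0$, then almost surely on the event
that $\tau<T$ and no other impulse occurs at $\tau$,
\begin{equation}\label{equal}
\E_\tau[\Lambda]=\ip{Y(\tau)}{B(\tau,\bar X(\tau))-B(\tau-,\bar X(\tau-))}
+G(\tau,\bar X(\tau))-G(\tau-,\bar X(\tau-)).
\end{equation}
\end{corollary}

\begin{proof}
The other terms of $\cH$ are c\`adl\`ag with integrable supremum. So the averages
in \eqref{MP2} and \eqref{MP3} converge in $L^1$ to $\cH(\tau)$ (on $\{\tau<T\}$)
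and to $\cH(\tau-)$. Both limits are $\cF_\tau$-measurable, the first by the
right continuity of the filtration. Martingales of a Brownian filtration are
continuous, so $\E_{\tau-\e}[U]\to\E_\tau[U]$ in $L^1$ for every integrable $U$
when the impulse is announced. Thus \eqref{lower} and \eqref{upper} follow from
(ii) and (iii).

If no other impulse occurs at $\tau$, then \eqref{delta} gives
$$\delta F(\tau-)=-\delta F(\tau)=F(\tau,\bar X(\tau))-F(\tau-,\bar X(\tau-)).$$
When $\delta\Sigma=0$, the two bounds therefore coincide, which is \eqref{equal}.
\end{proof}

Condition \eqref{MP1} replaces \eqref{C2}. Conditions (ii) and (iii) replace
\eqref{C1}, \eqref{C3} and their versions at the endpoints. In the example of
Section 3, $Y(1)+\ell_\xi=-e+e=0$, and both sides of \eqref{equal} equal $-1$.

\section{Further Remarks and Conclusions}

Since \cite{CY} asserts an equality at interior moments, one may ask whether
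\eqref{lower} is always an equality there. It is not.

\begin{example}\label{strict}
Let $n=2$, $\tau_0=0$, $t=1$, $T=2$, $x_0=0$ and $\sK=\{0\}$. Choose a smooth
function $c$ with $c(0)=1$ and $c=-1$ on $[1,2]$, and set
$$b=\begin{pmatrix}0\\c(\tau)\end{pmatrix},\quad
\sigma=\begin{pmatrix}c(\tau)\\0\end{pmatrix},\quad g=0,\quad\ell=1,\quad
h=\frac{10u^2}{1+u^2},\quad u(x)=x_1^2+x_2-\frac12.$$
Both (A) and the hypotheses of \cite{CY} hold. The state is
$(W(s)-W(1),s-1)^\top$ until the first impulse, which freezes it. A path with no
impulse has $u(X(T))\ges\frac12$ and costs at least $2$. So does a path with two
or more impulses, and a path with one impulse costs at least $1$. It is
therefore optimal to make one impulse at the first time $\tau$ at which
$u(X(s))=0$. Almost surely, $1<\tau<\frac32$.

Here $Y=Z=0$, $\Lambda=0$, $\delta\Sigma(\tau)=(1,0)^\top$ and
$P(\tau)=h_{xx}(\bar X(\tau))$. Hence
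$$\E_\tau[\Lambda]+\cH(\tau)=\tfrac12h_{x_1x_1}(\bar X(\tau))
=40\big(\tfrac32-\tau\big)>0\qquad\text{a.s.}$$
\end{example}

If only deterministic moments are admitted, Proposition \ref{formula} still
applies. Then (i) of Theorem \ref{MP} is unchanged, while (ii) and (iii) hold
with $\E$ in place of the conditional expectations. The proof is the same, as
$U_\e$ and $V_\e$ become deterministic.

Our perturbations keep $N$ fixed, so the results also hold for a control that is
optimal only among lists of the same length. We have not treated controls whose
number of impulses is unbounded on $\Omega$; for them the coefficients of the
adjoint equations may be unbounded. Nor have we examined the dynamic programming
part of \cite{CY}.

To conclude, \cite[Theorem 4.7]{CY} does not hold as stated, but its guiding
idea is sound: moving an impulse is a spike variation, and it brings in the
second order adjoint process. Once the impulses are subtracted from the state,
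the resulting conditions all follow from the single formula \eqref{var}.

\end{document}
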